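# Quasi-NP-Hardness of Approximating Monotone Circuit Size Within Any Polynomial, Given the Full Truth Table

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of estimating the monotone circuit size of a *total* monotone function from its truth table, of length $N$. We prove the following for an absolute constant $\gamma>0$.

1. Distinguishing size at most $s$ from size greater than $s^{(\log s)^\gamma}$ is NP-hard under deterministic quasipolynomial-time reductions, with $s\ge 2^{(\log N)^\gamma}$. So, unless $\mathsf{NP}\subseteq\mathsf{QP}$, no quasipolynomial-time algorithm estimates monotone circuit size within any fixed polynomial of the optimum.
2. Unless $\mathsf{coNP}\subseteq\mathsf{NQP}$, no lower bound method whose certificates can be checked in time quasipolynomial in $N$ is polynomially tight for monotone circuits.

The proof constructs a monotone function from a graph. Every small cover of the graph by independent sets yields a small circuit for this same function. A lifting argument rules out small circuits when all independent sets are small.

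## 1 Introduction

**Meta-complexity.** How well can the circuit size of a function be estimated from its truth table? Under cryptographic assumptions, it cannot be estimated efficiently even up to a polynomial [KC00]. Much less is known under worst-case assumptions such as the hardness of $\mathsf{NP}$. There are hardness results for constant-depth formulas [Ila20], for partial functions [Hir22] and for oracle circuits [HIR23]. For general circuits and total functions, quasipolynomial-time reductions are known under additional assumptions [HI25]. Polynomial gaps face a further obstacle: assuming obfuscation, Levin reductions cannot establish them for general circuits [MP24].

**Monotone circuits.** Cavalar, de Rezende, Gray and Santhanam [CdRGS26] showed that lifting theorems can serve as reductions to monotone circuit minimisation. Building on the hardness of automating Resolution [AM20], they obtain a superpolynomial gap under randomised ETH. Their input is a list of labelled examples, so the function is partial. They single out the truth-table problem as a significant step towards general circuit minimisation, and they ask for techniques that give large gaps.

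Their reduction does not extend directly to truth tables, for two reasons. Its functions have so many variables that solving SAT by brute force is cheaper than writing down the table. Also, its small circuit depends on a satisfying assignment, and nothing forces different assignments to give the same function outside the examples.

### 1.1 Our Results

We obtain a superpolynomial gap for total functions given by truth tables. Write $\mathrm{mC}(f)$ for monotone circuit size. Write $\mathsf{QP}$ and $\mathsf{NQP}$ for deterministic and nondeterministic quasipolynomial time.

**Theorem 1.1.** *There are a constant $\gamma>0$ and a deterministic algorithm with the following behaviour. Given a 3-CNF $\varphi$, it runs in time $2^{(\log|\varphi|)^{O(1)}}$ and outputs the truth table of a total monotone function $f:\{0,1\}^n\to\{0,1\}$ and an integer $s\ge 2^{n^\gamma}$ such that:*

1. *if $\varphi$ is satisfiable, then $\mathrm{mC}(f)\le s$;*
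2. *if $\varphi$ is unsatisfiable, then $\mathrm{mC}(f)>s^{(\log s)^\gamma}$.*

**Corollary 1.2.** *Fix any $C\ge1$, and let $N$ be the length of the truth table.*

1. *Unless $\mathsf{NP}\subseteq\mathsf{QP}$, no quasipolynomial-time algorithm outputs a number between $\mathrm{mC}(f)$ and $\mathrm{mC}(f)^C$, or approximates $\mathrm{mC}(f)$ within a factor $2^{(\log N)^\gamma}$. Under ETH, both tasks need time $2^{2^{(\log N)^{\Omega(1)}}}$.*
2. *Unless $\mathsf{coNP}\subseteq\mathsf{NQP}$, no nondeterministic quasipolynomial-time algorithm accepts all pairs $(f,s)$ with $\mathrm{mC}(f)>s^C$ and rejects all pairs with $\mathrm{mC}(f)\le s$.*

The second item applies, for example, to any bound given by the rank of an efficiently constructible matrix or by the value of an efficiently constructible linear program.

Three limits should be noted. The reduction does not run in polynomial time. The gap is superpolynomial in the optimum but only $N^{o(1)}$ in the input length. Our upper bound is a circuit, whereas that of [CdRGS26] is a formula.

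### 1.2 Technical Overview

**Overall approach.** View a monotone circuit as a protocol in which Alice holds a 1-input and Bob holds a 0-input. They look for a coordinate that is 1 for her and 0 for him. The logarithm of the circuit size measures how much they remember at one time.

We start from a Tseitin contradiction on $\Theta(k)$ variables, unrelated to $\varphi$. Each variable is split into $L$ shares, and each share is hidden behind a pointer in $[m]$. Remembering one variable then costs about $L\log m$ bits. Finding a violated equation requires remembering $\Omega(k)$ variables at once. The formula $\varphi$ controls whether there is a cheaper way to remember them.

**Remembering by colours.** Suppose Alice and Bob hold vertices $u$ and $v$ of a graph, and these are equal or adjacent. A common colour then certifies that $u=v$. Colouring has been used before to show that communication measures are hard to compute [HIL21].

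We attach many such pairs to each value of each Tseitin variable. A variable has a value only if one of the corresponding pairs is active and equal, and such a pair in turn forces the value. When $\varphi$ is satisfiable, the graph needs few colours. The players read one variable at a time and keep only a colour, which gives size $m^{O(L)}$.

**The unsatisfiable case.** Now all independent sets are small. Whenever the players forget the shares of a variable, an adversary replaces the equal pair by an adjacent pair that is consistent with their memory. The players can still remember cheaply that a pair is *unequal*, so we provide more pairs than they can keep track of. The lower bound of $m^{\Omega(kL)}$ follows the pattern of DAG-like lifting [GGKS20, LMMPZ22], with an additional deletion rule that makes the replacement possible.

**Totality.** On arbitrary inputs, the circuit could confuse two vertices of the same colour. We add a branch that accepts as soon as the input supports a second, non-adjacent vertex. This branch does not refer to the colouring. When it does not apply, the colour identifies the vertex. Hence all colourings give the same function.

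## 2 Preliminaries

### 2.1 Basic Facts

Monotone circuits have constants and fan-in-two AND and OR gates. Size is the number of gates. Logarithms are to base two.

We use Janson's inequality in the following form [AS, Chapter 8]. Let $(C_i)$ be a finite list of nonempty conjunctions of unnegated, independent uniform bits, with repetitions allowed. Let $M=\sum_i\Pr[C_i]$. Let $\Delta=\sum\Pr[C_i\wedge C_j]$, summed over ordered pairs that share a variable, including $i=j$. Then all $C_i$ are false with probability at most $\exp(-M^2/2\Delta)$.

### 2.2 Expander Graphs

There is a constant $d\ge 3$ such that, for every large $k$, some graph $H_k$ on $[k]$ has maximum degree at most $d$ and at least $|S|$ edges leaving each set $S$ with $|S|\le k/2$. Exhaustive search finds one in time $2^{\mathrm{poly}(k)}$.

**Lemma 2.1.** *Let $J\subseteq J'$ be sets of fewer than $k/4$ edges of $H_k$.*

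1. *$H_k-J$ has a component $\mathrm{Big}(J)$ that misses at most $2|J|$ vertices, and $\mathrm{Big}(J')\subseteq\mathrm{Big}(J)$.*
2. *Every even-sized subset of $\mathrm{Big}(J)$ is the set of odd-degree vertices of some edge set disjoint from $J$.*

*Proof.* By expansion, the components of size at most $k/2$ have at most $2|J|<k/2$ vertices in total. The remaining vertices form one component. The sets $\mathrm{Big}(J')$ and $\mathrm{Big}(J)$ intersect, so they are nested. For item 2, pair up the vertices and add connecting paths modulo 2. ∎

### 2.3 Graphs with a Colouring Gap

Fix a 3-CNF $\varphi$ and let $t=\lceil\log|\varphi|\rceil$. By padding, we assume throughout that $t$ exceeds a sufficiently large constant.

**Lemma 2.2.** *In time $2^{\mathrm{poly}(t)}$ one can construct a loopless graph on a set $V\subseteq\{0,1\}^\ell$ with $t\le\ell\le\mathrm{poly}(t)$, a distribution $\mu$ on $V$ with positive rational weights, and maps $\psi_\tau,\psi'_\tau:V\to\{0,1\}^\ell$ for $\tau\in[t^4]$, such that:*

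1. *$u$ and $v$ are adjacent, written $u\sim v$, if and only if $\psi_\tau(u)=\psi'_\tau(v)$ for some $\tau$;*
2. *if $\varphi$ is satisfiable, some distribution on independent sets covers each vertex with probability at least $2^{-3t}$;*
3. *if $\varphi$ is unsatisfiable, every independent set has measure at most $2^{-t^2/2}$.*

Gaps of this kind go back to Khot [Kho01]. We also need item 1, so Appendix A gives a proof using known PCP techniques.

## 3 The Total Function

Set
$$k=\lceil\sqrt t\rceil,\quad L=10\ell t,\quad D=L^2,\quad m=L^{300d},\quad w=\Big\lfloor\frac{kL}{150d}\Big\rfloor,\quad r=\Big\lceil\frac{2w\log m}{t^2}\Big\rceil .$$
All of these are polynomial in $t$, and $r\le L$.

Let $U=V^r$, with $u\sim v$ if $u_j\sim v_j$ for some $j$. A *box* is a product of $r$ independent sets of $V$. Boxes are independent in $U$, and every independent set of $U$ lies in a box. This has two consequences.

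* **(Y)** If $\varphi$ is satisfiable, $U$ is covered by a family $\mathcal Q$ of at most $2^{3tr}r\ell$ boxes. Indeed, that many random boxes miss a given point with probability at most $e^{-r\ell}<1/|U|$.
* **(N)** If $\varphi$ is unsatisfiable, every independent set of $U$ has $\mu^r$-measure at most $2^{-rt^2/2}\le m^{-w}$.

### 3.1 The Construction

**The equations.** All equations are over $\mathbb F_2$. Number the edges of $\Gamma=H_k$ as $1,\dots,K$, and give edge $e$ a variable $z_e$. Each vertex has a *Tseitin equation*: its incident variables sum to 1 at vertex 1, and to 0 at every other vertex. Every assignment violates an odd number of these equations.

An *instance* is a triple $\iota=(e,c,i)\in[K]\times\{0,1\}\times[D]$. We call $c$ its *side* and $i$ its *batch*. It has a vertex $u_\iota\in U$ held by Alice, a vertex $v_\iota\in U$ held by Bob, and a bit $\mathrm{act}_\iota$. Its *guards* are the two *activity guards* "$\mathrm{act}_\iota=0$" and "$\mathrm{act}_\iota=1$", together with the following *comparisons*. Each comparison asserts that one bit of Alice differs from one bit of Bob.

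* The set $\mathrm{Neq}_\iota$ has one comparison for each bit position of $u_\iota$ and $v_\iota$.
* For $j\in[r]$ and $\tau\in[t^4]$, the set $\mathrm{Test}_{\iota,j,\tau}$ has one comparison for each bit position of $\psi_\tau(u_{\iota,j})$ and $\psi'_\tau(v_{\iota,j})$.

A *switch* is a set of guards. A *wire* from $\pi_0$ to $\pi_T$ with switches $S_1,\dots,S_T$ introduces new variables $\pi_1,\dots,\pi_{T-1}$. For each guard in $S_j$, it has an equation $\pi_{j-1}+\pi_j=0$, which is required only when that guard is true. So the ends of a wire must agree if every switch contains a true guard. We use three kinds of wire, with tests listed in order of $(j,\tau)$.

| Wire | Ends | Switches |
|---|---|---|
| $W_1(e,c)$ | $1-c$ and $z_e$ | $\mathrm{Neq}_\iota\cup\{\mathrm{act}_\iota=0\}$ for $\iota=(e,c,1),\dots,(e,c,D)$ |
| $W_2(\iota)$, for $\iota=(e,c,i)$ | $c$ and $z_e$ | $\{\mathrm{act}_\iota=1\}$, then all $\mathrm{Test}_{\iota,j,\tau}$ |
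| $W_3(\iota)$ | $0$ and $1$ | $\{\mathrm{act}_\iota=1\}$, then all $\mathrm{Test}_{\iota,j,\tau}$, then $\mathrm{Neq}_\iota$ |

The Tseitin equations have no guard. Every equation $E$ has the form $\sum_{\pi\in E}\pi=c_E$, with at most $d$ variables.

**The hidden bits.** The set $Z$ of *hidden bits* consists of:

* the activity bits $\mathrm{act}_\iota$;
* a *share* $\pi^\nu$ for each variable $\pi$ and each $\nu\in[L]$;
* a *link* $E^\epsilon$ for each equation $E$ and each edge $\epsilon$ of $H_L$.

The value of a variable is the sum of its shares. For $\nu\in[L]$, the *constraint* $(E,\nu)$ says that, if the guard of $E$ is true or absent, then
$$\sum_{\pi\in E}\pi^\nu+\sum_{\epsilon\ni\nu}E^\epsilon=c_E\cdot[\nu=1].\tag{1}$$
Summing (1) over $\nu$ gives $E$. There are $O(kL^2)$ instances, with $O(rt^4\ell)=O(L^5)$ equations each. Hence $|Z|<L^9$.

**The input variables.** There is a variable $X[E,\nu,\theta]$ for each constraint and each $\theta$. Here $\theta$ assigns a pointer $\theta_h\in[m]$ to each hidden bit $h$ of the constraint, including an activity bit in its guard. If the guard is a comparison, $\theta$ also gives a value for Alice's bit. The number of variables is $n=L^{O(1)}$. We need two kinds of input.

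* A *row* is a pair $(x,u)$ with $x\in[m]^Z$ and $u=(u_\iota)$. It sets $X[E,\nu,\theta]=1$ exactly when $\theta$ agrees with $(x,u)$.
* A *column* is a pair $(y,v)$ with $y\in(\{0,1\}^m)^Z$ and $v=(v_\iota)$. It sets $X[E,\nu,\theta]=1$ exactly when the constraint holds with each hidden bit $h$ read as $y_h[\theta_h]$, Alice's bit taken from $\theta$, and Bob's bit taken from $v$.

**The function.** A *handle* $\xi$ for a variable is a choice of pointers for its $L$ shares. A constant has a single, empty handle. On a column, a handle determines a value for its variable.

Fix handles for the variables of an equation $E$. If $E$ has a guard, also fix a pointer $p\in[m]$ for the activity bit and a vertex $u\in U$ for Alice. Let $\mathrm{Eq}_E$ be the OR, over all choices of pointers for the links of $E$, of the AND of the $L$ resulting variables $X[E,\nu,\theta]$. It has size $m^{O(L)}$. Define the following monotone functions.

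* $\mathrm{Sw}_\iota(\xi,\xi',p,u)$ is the AND of the $\mathrm{Eq}_E$ in the switch of $W_1$ that belongs to $\iota$, with handles $\xi,\xi'$ at its two ends.
* $\mathrm{Out}_\iota(p,u,\xi)$ is the OR, over handles for the inner variables of $W_2(\iota)$, of the AND of all $\mathrm{Eq}_E$ of that wire. Here $\xi$ is the handle for $z_e$.
* $\mathrm{Prom}_\iota(p,u)$ is defined in the same way from $W_3(\iota)$.
* $\mathrm{Dead}_\iota(p,u)$ is the OR of $\mathrm{Prom}_\iota(p,u')$ over all $u'\neq u$ with $u'\not\sim u$.

A *token* for edge $e$ is a triple $(\iota,p,u)$, where $\iota$ is an instance of $e$. We define $F(\sigma)$ for lists $\sigma$ of tokens by downward recursion.

Suppose $\sigma$ has a token $(\iota_e,p_e,u_e)$ for every edge. Let $E$ be the first Tseitin equation violated by the sides of these tokens, and put
$$F(\sigma)=\bigvee_{(\xi_e)_{e\in E}}\Big(\mathrm{Eq}_E\wedge\bigwedge_{e\in E}\big(\mathrm{Out}_{\iota_e}(p_e,u_e,\xi_e)\wedge\mathrm{Prom}_{\iota_e}(p_e,u_e)\big)\Big).\tag{2}$$
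If $\sigma$ has tokens for edges $1,\dots,e-1$ only, put
$$F(\sigma)=\bigvee_{\xi_D}\ \bigwedge_{c\in\{0,1\}}\ \bigvee_{\xi_1,\dots,\xi_{D-1}}\ \bigwedge_{i\in[D]}T_{c,i}.\tag{3}$$
Here $\xi_0,\dots,\xi_D$ are the handles along $W_1(e,c)$ and, with $\iota=(e,c,i)$,
$$T_{c,i}=\bigvee_{p,u}\mathrm{Sw}_\iota(\xi_{i-1},\xi_i,p,u)\wedge\Big(\mathrm{Dead}_\iota(p,u)\vee F\big(\sigma,(\iota,p,u)\big)\Big).\tag{4}$$
Finally, let $f=F(\emptyset)$. This is a total monotone function.

### 3.2 Main Theorem

**Theorem 3.1.** *The truth table of $f$ can be computed in time $2^{\mathrm{poly}(t)}$. Moreover:*

1. *$f$ accepts every row and rejects every column;*
2. *if $\varphi$ is satisfiable, then $\mathrm{mC}(f)\le m^{O(L)}$;*
3. *if $\varphi$ is unsatisfiable, then $\mathrm{mC}(f)\ge m^{w/4}$.*

*Proof.* The defining formula has size $2^{\mathrm{poly}(t)}$ and $n=\mathrm{poly}(t)$, which gives the running time. We defer item 3 to Section 4.

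**Rows and columns.** On a row, take every pointer and every vertex from the row. This satisfies (2), and hence (3) by induction.

Now fix a column. Call a token *true* if $y_{\mathrm{act}_\iota}[p]=1$ and $u=v_\iota$. We show that $F(\sigma)=0$ whenever all tokens of $\sigma$ are true.

For a true token, every switch of $W_2(\iota)$ has a true guard, because the graph is loopless. So $\mathrm{Out}_\iota(p,u,\xi)=1$ implies that the value of $z_e$ at $\xi$ is the side of $\iota$. The sides violate $E$, so (2) is 0.

In (3), fix $\xi_D$ and let $c$ be the value of $z_e$ at $\xi_D$. The ends of $W_1(e,c)$ then differ. So for any inner handles, some switch $i$ has different values at its ends. For this $i$, $\mathrm{Sw}_\iota=1$ forces all its guards to be false, which means that the token is true. The recursive term in (4) is then 0 by induction. Also $\mathrm{Dead}_\iota(p,u)=0$: if $u'\ne v_\iota$ and $u'\not\sim v_\iota$, then every switch of $W_3(\iota)$ has a true guard, so $\mathrm{Prom}_\iota(p,u')=0$. Hence $T_{c,i}=0$.

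**Replacing vertices by boxes.** Suppose $\varphi$ is satisfiable and take $\mathcal Q$ from (Y). For $Q\in\mathcal Q$ define, suppressing handles,
$$\mathrm{Pass}_\iota(p,Q)=\bigvee_{u\in Q}\mathrm{Sw}_\iota(p,u),\qquad \mathrm{Kill}_\iota(p)=\bigvee_{u\in U}\mathrm{Sw}_\iota(p,u)\wedge\mathrm{Dead}_\iota(p,u),$$
$$\mathrm{Back}_\iota(p,Q)=\bigvee_{u\in Q}\mathrm{Out}_\iota(p,u)\wedge\mathrm{Prom}_\iota(p,u).$$
Define $F^*$ on lists $\sigma^*$ of triples $(\iota,p,Q)$ by the same recursion, with two changes. In (2), replace $\mathrm{Out}\wedge\mathrm{Prom}$ by $\mathrm{Back}$. Replace (4) by
$$\bigvee_p\Big(\mathrm{Kill}_\iota(p)\vee\bigvee_{Q\in\mathcal Q}\mathrm{Pass}_\iota(p,Q)\wedge F^*\big(\sigma^*,(\iota,p,Q)\big)\Big).\tag{5}$$

Fix an *arbitrary* input. Suppose that $\mathrm{Dead}=0$ for every token of $\sigma$, and that $\sigma^*$ replaces each vertex of $\sigma$ by a box containing it. We claim that $F(\sigma)=F^*(\sigma^*)$.

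If $u\in Q$ and $\mathrm{Dead}_\iota(p,u)=0$, then $\mathrm{Prom}_\iota(p,u')=0$ for every other $u'\in Q$, since $Q$ is independent. So $\mathrm{Back}_\iota(p,Q)=\mathrm{Out}_\iota(p,u)\wedge\mathrm{Prom}_\iota(p,u)$. This proves the claim for full lists. For shorter lists and $u\in Q$, induction gives
$$\mathrm{Dead}_\iota(p,u)\vee F\big(\sigma,(\iota,p,u)\big)=\mathrm{Dead}_\iota(p,u)\vee F^*\big(\sigma^*,(\iota,p,Q)\big).$$
Since $\mathcal Q$ covers $U$, (4) equals (5). Thus $f=F^*(\emptyset)$ on every input.

**Size.** We compute Pass, Kill and Back by scanning $j=1,\dots,r$. First fix the $O(1)$ handles at the ends of the relevant activity and Neq switches. The coordinates $u_j$ and $u'_j$ then occur only in their own Neq comparisons and in $t^4$ consecutive test switches per wire. Membership in $Q$ and non-adjacency are coordinatewise conditions.

So a state of the scan consists of its position, the current $u_j$ and $u'_j$, a constant number of handles, and one bit recording whether $u$ and $u'$ have differed so far. Transitions are labelled by conjunctions of functions $\mathrm{Eq}_E$. Reachability in this layered graph has monotone circuits of size $2^{O(\ell)}m^{O(L)}=m^{O(L)}$.

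In the same way, we evaluate (3) by scanning $i=1,\dots,D$ while holding two handles. There are at most $2(2Dm|\mathcal Q|)^K$ lists $\sigma^*$, and each costs $|\mathcal Q|\,m^{O(L)}$ gates. Since $K=O(k)$,
$$\log\mathrm{mC}(f)=O(L\log m+ktr)=O\Big(L\log m+\frac{k^2}{t}L\log m+kt\Big)=O(L\log m).\qquad∎$$

## 4 The Lower Bound

Assume that $\varphi$ is unsatisfiable. Suppose that a monotone circuit with at most $m^{w/3}$ nodes, counting inputs and constants, accepts all rows and rejects all columns. We derive a contradiction, which proves item 3 of Theorem 3.1.

Rows and columns carry product measures: $x$ and $y$ are uniform, and each $u_\iota$ and $v_\iota$ has law $\mu^r$.

### 4.1 Contexts and Pieces

A *pin* on instance $\iota$ is a single comparison of $\iota$, or the set $\mathrm{Neq}_\iota$, or a set $\mathrm{Test}_{\iota,j,\tau}$. Pins of the last two kinds are *large*. There are fewer than $L^9$ possible pins.

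A *context* $\kappa=(I,x_I,\zeta_I,\Pi,\beta)$ consists of:

* a set $I\subseteq Z$ with $|I|\le w$, together with a pointer $x_h$ and a bit $\zeta_h$ for each $h\in I$;
* a set $\Pi$ of at most $2dw$ pins, together with an assignment $\beta$ of one bit to each comparison covered by $\Pi$.

Let $A(\Pi,\beta)$ be the set of rows whose bits in these comparisons are $\beta$. Let $A(\kappa)$ be the subset that also has pointers $x_I$. Let $B(\kappa)$ be the set of columns whose bits in these comparisons are $\beta$ and which satisfy $y_h[x_h]=\zeta_h$ for all $h\in I$. Every pinned comparison is false on $A(\kappa)\times B(\kappa)$.

Let $u^i$ be the tuple of Alice's vertices in batch $i$. Batch $i$ is *fresh* for a set of rows if, for a random row of that set, $(x,u^i)$ is within statistical distance $1/20$ of $(x,\omega)$. Here $\omega$ is an independent sample from the unconditioned law of $u^i$. Freshness for columns is defined in the same way using $(y,v^i)$.

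A *piece* with *core* $I$ is a nonempty set $P$ of rows such that:

* $|I|\le w$ and $x_I$ is constant on $P$;
* $\Pr[x_J=\alpha\mid P]\le m^{-|J|/2}$ for all $J\subseteq Z\setminus I$ and all $\alpha$;
* all but at most $D/4$ batches are fresh for $P$.

**Lemma 4.1.**

1. *If a subset of $A(\kappa)$ or of $B(\kappa)$ has conditional measure at least $m^{-2w}$, then all but at most $D/4$ batches are fresh for it.*
2. *Every $S\subseteq A(\Pi,\beta)$ of conditional measure at least $m^{-w/2}$ contains a piece.*

*Proof.* (1) Conditioned on $A(\kappa)$, the vector $x$ and the unpinned batches are independent, and these batches keep their original law. Passing to the subset costs relative entropy at most $2w\log m$. By the chain rule and superadditivity, the divergences of the unpinned batches, conditioned on $x$, sum to at most this amount. By Pinsker's inequality, each batch that is not fresh contributes at least $1/200$. So at most $2dw+400w\log m\le D/4$ batches are not fresh. The argument for columns is identical.

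(2) Take a maximal $I$ for which some $\alpha$ satisfies $\Pr[x_I=\alpha\mid S]\ge m^{-|I|/2}$, and let $P=S\cap\{x_I=\alpha\}$. We have $m^{-|I|/2}\le m^{w/2-|I|}$, so $|I|\le w$. Maximality gives the second condition. The conditional measure of $P$ in $A(\Pi,\beta)$ is at least $m^{-w}$, so item 1 gives the third. ∎

We also need a version of the Full Range Lemma of [GGKS20, LMMPZ22].

**Lemma 4.2.** *Let $\emptyset\ne Z'\subseteq Z$. Let $x\in[m]^{Z'}$ be random, with rational probabilities and $\Pr[x_J=\alpha]\le 2m^{-|J|/2}$ for all $J$ and $\alpha$. Let $Y\subseteq(\{0,1\}^m)^{Z'}$ have density at least $m^{-2w}$. Then for some $x$ in the support, every string in $\{0,1\}^{Z'}$ equals $y[x]:=(y_h[x_h])_h$ for some $y\in Y$.*

*Proof.* Otherwise, choose a missing string $\zeta^x$ for each $x$. The DNF $\bigvee_x(y[x]=\zeta^x)$ is false on $Y$. Making all occurrences of one variable positive cannot lower the probability that a DNF is false, as one sees by fixing the other variables. So we may assume that every $\zeta^x$ is all ones.

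Apply Janson's inequality, listing each term with multiplicity proportional to its probability. Summing over the set $J$ on which two independent samples of $x$ agree,
$$\Delta/M^2\le\sum_{J\ne\emptyset}2^{|J|}\cdot 2m^{-|J|/2}\le(1+4/\sqrt m)^{|Z|}-1\le 8|Z|/\sqrt m .$$
So $Y$ has density at most $\exp(-\sqrt m/(16|Z|))<m^{-2w}$, a contradiction. ∎

### 4.2 Cleaning the Circuit

Process the nodes in topological order, deleting rows and columns permanently. At node $g$, let $A_g$ be the set of surviving rows that $g$ accepts, and let $B_g$ be the set of surviving columns that it rejects. Apply the following rules until none deletes anything.

* **(R1)** Delete a row of $A_g\cap A(\Pi,\beta)$ that lies in no piece contained in this set.
* **(R2)** Delete $B_g\cap B(\kappa)$ if its conditional measure in $B(\kappa)$ is below $m^{-2w}$.
* **(R3)** Suppose $\kappa$ has no large pin on $\iota$. Let $S$ be the set of $u\in U$ for which $A_g\cap A(\kappa)\cap\{u_\iota=u\}$ contains a piece with core $I$, and $B_g\cap B(\kappa)$ contains a column with $v_\iota=u$. If $S$ is independent, delete all rows of $A_g\cap A(\kappa)$ with $u_\iota\in S$.

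From now on, $A_g$ and $B_g$ denote the sets at the moment when $g$ is finished. Deletions accumulate, so a gate $g$ with inputs $g_1,g_2$ satisfies
$$A_g\times B_g\subseteq(A_{g_1}\times B_{g_1})\cup(A_{g_2}\times B_{g_2}).\tag{6}$$

**Lemma 4.3.** *The surviving rows and the surviving columns each have measure at least $1/2$.*

*Proof.* Consider the choices of $I$, $\zeta_I$, $\Pi$, $\iota$, and the values of $\beta$ on single comparisons pinned on $\iota$. Their number is at most $L^{27dw}\,2^{3dw}L^9\le m^{w/10}$. Fix a node.

The rows deleted by (R1) for a given $(\Pi,\beta)$ contain no piece. Otherwise, the first row of that piece to be deleted would have been protected by it. By Lemma 4.1, these rows have conditional measure below $m^{-w/2}$. For fixed $\Pi$ the sets $A(\Pi,\beta)$ are disjoint, so (R1) deletes measure at most $m^{w/10-w/2}$.

For fixed $(I,x_I,\Pi)$ the sets $B(\kappa)$ are disjoint, and (R2) empties each at most once. So (R2) deletes measure at most $m^{w/10}m^{w}m^{-2w}$.

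After (R3) is applied to $(\kappa,\iota)$, its set $S$ is empty and stays empty. Fix the choices listed at the start of the proof. The remaining data, namely $x_I$ and the values of $\beta$ on other instances, describe disjoint events that are independent of $u_\iota$. By (N), (R3) therefore deletes measure at most $m^{w/10}m^{-w}$.

Each node thus deletes measure at most $2m^{-2w/5}$ on either side, and there are at most $m^{w/3}$ nodes. ∎

This is the only use of unsatisfiability.

### 4.3 The Adversary's Plans

The *cluster* of an edge $e$ contains $z_e$, the variables and equations of the wires of $e$, and the two Tseitin equations that involve $z_e$. Its hidden bits are the shares of these variables, the links of these equations, and the activity bits of the instances of $e$. A hidden bit lies in at most $d$ clusters.

Let $|I|\le3w$, and let $\mathrm{wt}_I(e)$ be the number of bits of this cluster that lie in $I$. The edge $e$ is *heavy* if $\mathrm{wt}_I(e)\ge L/10$, and *light* otherwise. The set $J(I)$ of heavy edges has size at most $30dw/L<k/4$.

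An equation is *heavy* if all clusters containing it are heavy, and *light* otherwise. A light equation $E$ has fewer than $L/10$ links in $I$. Let $\mathrm{Big}_I(E)$ be the large component of $H_L$ after the corresponding edges are removed.

A *plan* is a pair $(\zeta,\Pi)$, where $\zeta\in\{0,1\}^Z$ and $\Pi$ is a set of pins. An instance is *active* if $\zeta$ sets its activity bit to 1. An equation is *off* if its guard is a comparison covered by $\Pi$, or an activity guard that is false under $\zeta$. Otherwise it is *on*. A *defect* of $E$ is an index $\nu$ at which $\zeta$ violates (1).

The plan is *valid for $I$* if the following hold.

* **(P1)** Every equation that is on has no defects if it is heavy, and has defects only in $\mathrm{Big}_I(E)$ if it is light.
* **(P2)** Active instances have exactly one large pin, and inactive instances have none.
* **(P3)** Pins $\mathrm{Neq}_\iota$ occur only on instances of heavy edges.
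* **(P4)** The values that $\zeta$ gives to $z_e$ for $e\in J(I)$ extend to an assignment that violates Tseitin equations only in the component $\mathrm{Big}(J(I))$ of $\Gamma$.
* **(P5)** The instances of each edge $e$ carry at most $\min(\mathrm{wt}_I(e),L/10)$ pins in total.

In particular, $|\Pi|\le d|I|$. A batch is *untouched* if none of its instances carries a pin, has its activity bit in $I$, or guards an equation with a link in $I$.

**Lemma 4.4 (Extension).** *Let $(\zeta,\Pi)$ be valid for $I$, let batch $i$ be untouched, and let $I^+\supseteq I$ have size at most $3w$. There is a plan valid for $I^+$ that agrees with $\zeta$ on $I$ and adds to $\Pi$ only pins $\mathrm{Neq}_\iota$ from batch $i$.*

*Proof.* Start from the assignment in (P4). By Lemma 2.1, we can change it outside $J(I)$ so that it violates just one Tseitin equation, located in $\mathrm{Big}(J(I^+))$. Call the resulting values $c_e$. They satisfy every Tseitin equation that is heavy for $I^+$, since the vertex of such an equation is isolated in $\Gamma-J(I^+)$.

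For each newly heavy edge $e$, activate $(e,c_e,i)$ and give it its Neq pin. The equations that this turns on are light for $I$ and have no links in $I$. So (P1) still holds for $I$.

When $z_e=c_e$, every wire of $e$ either has equal ends or has a switch whose equations are all off:

* $W_1(e,1-c_e)$ has equal ends, and switch $i$ of $W_1(e,c_e)$ is off.
* For the newly active instance, $W_2$ has equal ends and the last switch of $W_3$ is off.
* Every other instance of $e$ is inactive or has a Test pin, by (P2) and (P3). This turns off a switch in both $W_2$ and $W_3$.

Hence there are values for the variables of the cluster, with $z_e=c_e$, that satisfy all of its wire equations that are on.

Choose an index $\nu$ that lies in $\mathrm{Big}_I(E)$ for every equation of the cluster, and at which no share of the cluster is in $I$. At most $2\,\mathrm{wt}_I(e)<L$ indices are excluded. Flip shares at $\nu$ to give the variables their chosen values. This changes defects only at $\nu$, so (P1) still holds for $I$.

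After treating all newly heavy edges, consider each equation $E$ that is on and is light for $I$. If $E$ is heavy for $I^+$, it is now satisfied, so it has an even number of defects. Remove them by flipping links outside $I$, using Lemma 2.1. Otherwise, use the same lemma to leave at most one defect, located in $\mathrm{Big}_{I^+}(E)$. Equations that were heavy for $I$ are unchanged.

This gives (P1)–(P4) for $I^+$. A newly heavy edge had fewer than $L/10$ pins and gained one, so (P5) also holds. ∎

**Lemma 4.5 (Forgetting).** *Let $(\zeta^+,\Pi^+)$ be valid for $I^+$, and let $I'\subseteq I^+$. There is a plan $(\zeta',\Pi')$ such that:*

1. *$\zeta'$ agrees with $\zeta^+$ on $I'$, and $\Pi'$ covers only comparisons covered by $\Pi^+$;*
2. *the plan becomes valid for $I'$ when each Neq pin on a light edge is replaced by an arbitrary Test pin on the same instance.*

*Proof.* Change nothing on edges that are heavy for $I'$. On a light edge, keep an active instance active, with its large pin, only if $I'$ contains its activity bit or a link of the equation guarded by "$\mathrm{act}_\iota=0$". Deactivate the other instances and remove all other pins of the edge. Then pin individually each previously covered comparison of the edge that guards an equation with a link in $I'$.

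On a light edge, an equation that was off and has a link in $I'$ stays off, without relying on a large pin. So every equation that turns on, now or after the replacements, is light and has $\mathrm{Big}_{I'}(E)=[L]$. Together with the nesting in Lemma 2.1, this gives (P1) and (P4). Conditions (P2) and (P3) hold after the replacements. Each pin on a light edge is charged to a different bit of its cluster in $I'$, and heavy edges still have at most $L/10$ pins. This gives (P5). ∎

### 4.4 Walking Down the Circuit

A *position* at node $g$ consists of a context $\kappa=(I,x_I,\zeta_I,\Pi,\beta)$ and a matching plan $(\zeta,\Pi)$ that is valid for $I$. We require that $A_g\cap A(\kappa)$ contain a piece with core $I$, and that $B_g\cap B(\kappa)$ be nonempty.

**The output has a position.** By Lemmas 4.3 and 4.1, the surviving rows form a piece with empty core, and some column survives. Take $\zeta=0$ and $\Pi=\emptyset$.

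**A position at a gate gives a position at one of its inputs.** Let $P$ be the piece at $g$. By (R2) and Lemma 4.1, all but at most $D/4$ batches are fresh for $B_g\cap B(\kappa)$. At most $(d+1)w$ batches are touched. So some untouched batch $i$ is fresh both for this set and for $P$.

For a value $\omega$ of this batch, let $X_\omega$ be the set of $x$ that occur in a row of $P$ with $u^i=\omega$. By freshness and Markov's inequality, $\Pr[x\in X_\omega\mid P]\ge1/2$ for a set of $\omega$ of measure at least $9/10$. A set of $\omega$ of measure at least $19/20$ occurs as $v^i$ in $B_g\cap B(\kappa)$. Fix an $\omega$ with both properties.

Add the Neq pins of all $2K$ instances of batch $i$, with values $\omega$. This gives a context $\kappa^\circ$ with pins $(\Pi^\circ,\beta^\circ)$, since $dw+2K\le 2dw$. The set $B_g\cap B(\kappa^\circ)$ is nonempty, so by (R2) its projection to $y_{Z\setminus I}$ has density at least $m^{-2w}$. Apply Lemma 4.2 to the law of $x_{Z\setminus I}$ on $P$, conditioned on $x\in X_\omega$. We obtain a row $a=(x,u)\in P$ with $u^i=\omega$ such that every extension of $\zeta_I$ equals $y[x]$ for some column of $B_g\cap B(\kappa^\circ)$.

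For each input $g_j$ with $a\in A_{g_j}$, rule (R1) provides a piece $P_j\subseteq A_{g_j}\cap A(\Pi^\circ,\beta^\circ)$ that contains $a$. Let $I_j$ be its core, and let $I^+$ be the union of $I$ and these cores. Lemma 4.4 gives a plan $(\zeta^+,\Pi^+)$ valid for $I^+$, with $\Pi^+\subseteq\Pi^\circ$. Choose a column $b\in B_g\cap B(\kappa^\circ)$ with $y[x]=\zeta^+$. By (6), $(a,b)\in A_{g_j}\times B_{g_j}$ for some $j$.

Apply Lemma 4.5 with $I'=I_j$, taking pointers from $a$ and pinned values from $\beta^\circ$. The resulting context $\kappa'$ satisfies $P_j\subseteq A(\kappa')$ and $b\in B(\kappa')$.

It remains to replace the Neq pins on light edges. We do this one pin at a time. Remove such a pin from an instance $\iota$, and consider the set $S$ of (R3) at $g_j$ for the remaining context. The pin forced $u_\iota$ and $v_\iota$ to be the same fixed vertex, so that vertex lies in $S$. Since (R3) deletes nothing further, $S$ contains adjacent vertices $u'$ and $v'$.

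We therefore have a piece with core $I_j$ on which $u_\iota=u'$, and a column with $v_\iota=v'$, both in the remaining context. Since $u'\sim v'$, they agree on all comparisons of some Test pin. Add this pin with the common values. After all replacements, we have a position at $g_j$.

**No leaf has a position.** At a constant, $A_g$ or $B_g$ is empty. Suppose $g$ is the variable $X[E,\nu,\theta]$. Every row of $A_g$ agrees with $\theta$. A pointer outside the core cannot be constant on a piece, so all hidden bits of the constraint lie in $I$.

A column of $B_g\cap B(\kappa)$ falsifies the constraint at $\theta$. So the guard is true or absent, which means that $E$ is on, and $\nu$ is a defect of $E$. By (P1), $E$ is light and $\nu\in\mathrm{Big}_I(E)$. But all links at $\nu$ lie in $I$, so $\nu$ is isolated. This contradiction completes the proof of Theorem 3.1. ∎

## 5 Hardness of Approximation

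*Proof of Theorem 1.1.* Let $s=m^{c_0L}$, where the absolute integer constant $c_0$ comes from item 2 of Theorem 3.1. If $\varphi$ is unsatisfiable, then $\mathrm{mC}(f)\ge m^{w/4}=s^{\Omega(\sqrt t)}$. We have $\log s\le t^{O(1)}$ and $n\le L^{O(1)}\le(\log s)^{O(1)}$. So both required inequalities hold for a small enough $\gamma$. The running time is $2^{\mathrm{poly}(t)}$. ∎

*Proof of Corollary 1.2.* For large inputs, $s^{(\log s)^\gamma}$ exceeds both $s^C$ and $s\cdot2^{2n^\gamma}$. So an algorithm for either task in item 1 decides 3SAT, and an algorithm as in item 2 certifies unsatisfiability. Since $\log N\le(\log|\varphi|)^c$ for a constant $c$, time quasipolynomial in $N$ is quasipolynomial in $|\varphi|$. Also, time $2^{2^{(\log N)^{1/(2c)}}}$ is $2^{|\varphi|^{o(1)}}$, which ETH rules out. ∎

## Appendix A: Proof of Lemma 2.2

We use a conflict graph [FGLSS96] with the covering property of Feige and Kilian [FK98]. The covering comes from appending free variables to the labels, as in [Kho01, Hua13]. The underlying test is the graph test [ST00], analysed as in [HW03]. Products serve as noise, as in [HK05], and they force Fourier coefficients to have low rank, as in [KS14]. Notation in this appendix is local, except for the symbols in the lemma.

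**The game.** The PCP theorem and parallel repetition [ALMSS98, Raz98] give a constant $\eta>0$ and a polynomial-time map from $\varphi$ to a two-prover game over a constant alphabet. Each question pair $(P,Q)$ determines a projection $\pi$ from answers for $P$ to answers for $Q$. If $\varphi$ is satisfiable, some strategy always wins. Otherwise, for every $p$, the $p$-fold repetition has value at most $2^{-\eta p}$.

Let $\rho=2t^2+1$. Repeat the game in $\rho$ blocks of $\lceil\log(2\rho)/\eta\rceil$ rounds. For unsatisfiable $\varphi$, the value is at most $(2\rho)^{-\rho}$. Each block has $\mathrm{poly}(t)$ possible answers, which we call symbols. Encode a full answer as a *label* $\lambda\in\mathbb F_2^M$ that is a unit vector in each block, where $M=\mathrm{poly}(t)$. Projections become blockwise linear maps.

Let $h=tM+3t+1$. A matrix $G\in\mathbb F_2^{(M+h)\times M}$ represents the function $G(\lambda,\alpha)=(\lambda,\alpha)^{\mathsf T}G\lambda$ of a label $\lambda$ and a vector $\alpha\in\mathbb F_2^h$. The first block of a label sums to 1. So the constant 1 and all linear forms in $(\lambda,\alpha)$ are also represented.

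**The graph.** Sample a question $Q$, and then $P_1,\dots,P_t$ independently given $Q$, with projections $\pi_j$. For $i,j\in[t]$, sample uniform matrices $G_j$, uniform linear forms $f_i,a_j$ on $\mathbb F_2^{M+h}$, and uniform linear forms $b_{ij}$ on $\mathbb F_2^M$. Put
$$q_{ij}(\lambda,\alpha)=f_i(\pi_j\lambda,\alpha)+G_j(\lambda,\alpha)+a_j(\lambda,\alpha)\,b_{ij}(\lambda).$$

Call the outcome *regular* if, for all labels $\lambda_1,\dots,\lambda_t$, the coefficient vectors of $\alpha$ in the $3t$ functions $f_i$, $G_j(\lambda_j,\cdot)$ and $a_j$ are linearly independent. For fixed labels, these vectors are independent and uniform. So regularity fails with probability at most $2^{tM+3t-h}=1/2$.

Let $V$ be the set of regular outcomes of positive probability, and let $\mu$ be the conditional distribution on $V$. Two outcomes are adjacent if
$$(P_j,\,q_{ij}+1)=(P'_{j'},\,q'_{i'j'})$$
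for some $i,j,i',j'$, where the second components are compared as functions. Naming each function by its lexicographically first matrix gives item 1 and the size bounds.

There are no loops. If $P_j=P_{j'}$, then $\pi_j=\pi_{j'}$, and regularity gives a point at which both $q_{ij}$ and $q_{i'j'}$ vanish.

**Satisfiable case.** Let $\lambda(P)$ be the answers of a winning strategy. For each $\alpha$, the vertices with $q_{ij}(\lambda(P_j),\alpha)=0$ for all $i,j$ form an independent set. Fix a vertex. All projections $\pi_j\lambda(P_j)$ coincide. So by regularity, a uniform $\alpha$ makes all $f_i$, $G_j$ and $a_j$ vanish with probability $2^{-3t}$.

**Unsatisfiable case.** Let $S$ be independent. For each question $P$, choose a $\pm1$-valued map $B_P$ on represented functions such that $B_P(q+1)=-B_P(q)$, and $B_P(q)=1$ whenever $(P,q)$ occurs in a vertex of $S$. Independence makes this possible. Expanding $\prod_{i,j}(1+B_{P_j}(q_{ij}))/2$ gives
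$$\frac{\mu(S)}2\le2^{-t^2}+\max_{\emptyset\ne J\subseteq[t]^2}|\varepsilon_J|,\qquad \varepsilon_J=\mathbb E\prod_{(i,j)\in J}B_{P_j}(q_{ij}),$$
where the expectation is over all outcomes.

Fix $J$ and $(i,j)\in J$. Let $\omega$ consist of $Q$, the forms $f_{i'}$ for $i'\ne i$, and all of $P_{j'},G_{j'},a_{j'},b_{\cdot j'}$ for $j'\ne j$. The factors with second index different from $j$ multiply to a function $A_\omega(f_i)$. Fix also $P_j$, $a_j$ and the $b_{i'j}$ for $i'\ne i$. The factors $(i',j)$ with $i'\ne i$ then multiply to a function $B'(G_j)$.

Expand $B_{P_j}$ in the Fourier basis on matrices. A matrix $\beta$ with a nonzero coefficient is orthogonal to every matrix that represents zero. So $\beta$ is a sum of terms $(\lambda,\alpha)\lambda^{\mathsf T}$. The number of terms is odd, because $B_P(q+1)=-B_P(q)$. Let $\bar\beta$ be the sum of the vectors $(\pi_j\lambda,\alpha)$ over these terms. Averaging the product over $f_i$, $G_j$ and $b_{ij}$ gives
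$$\sum_\beta\widehat{B_{P_j}}(\beta)\,\widehat{B'}(\beta)\,\widehat{A_\omega}(\bar\beta)\,[a_j^{\mathsf T}\beta=0].$$
By Cauchy–Schwarz and Parseval, and then averaging over $a_j$,
$$\varepsilon_J^2\le\mathbb E_{\omega,P_j}\sum_\beta\widehat{B_{P_j}}(\beta)^2\,\widehat{A_\omega}(\bar\beta)^2\,2^{-\mathrm{rank}\,\beta}.$$
Matrices of rank greater than $\rho$ contribute at most $2^{-\rho}$.

To bound the rest, we build a strategy. For each block, list the symbols that occur an odd number of times among the terms of $\beta$. This list has odd size. Its size is at most $\mathrm{rank}\,\beta$, because the corresponding diagonal block of $\beta$ is a diagonal matrix supported on the list. The same block of $\bar\beta$ is nonzero, and each symbol in its support is the projection of a listed symbol.

On question $P$, the first prover samples $\beta$ with probability $\widehat{B_P}(\beta)^2$ and picks a random symbol from each list. On question $Q$, the second prover samples $\omega$, then samples a vector according to $\widehat{A_\omega}^2$, and picks a symbol from its support in each block where possible. If this vector is $\bar\beta$ and $\mathrm{rank}\,\beta\le\rho$, they win with probability at least $\rho^{-\rho}$. So matrices of rank at most $\rho$ contribute at most $\rho^\rho(2\rho)^{-\rho}=2^{-\rho}$.

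Thus $|\varepsilon_J|\le2^{-t^2}$, and $\mu(S)\le4\cdot2^{-t^2}\le2^{-t^2/2}$. ∎
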